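\documentclass[twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\1{{\mathbf 1}}
\def\u{{\mathbf u}}
\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\A{{\mathbf A}}
\def\B{{\mathbf B}}
\def\C{{\mathbf C}}
\def\D{{\mathbf D}}
\def\H{{\mathbf H}}
\def\I{{\mathbf I}}
\def\L{{\mathbf L}}
\def\M{{\mathbf M}}
\def\P{{\mathbf P}}
\def\Q{{\mathbf Q}}
\def\S{{\mathbf S}}
\def\W{{\mathbf W}}
\def\X{{\mathbf X}}
\def\cA{{\mathcal A}}
\def\cG{{\mathcal G}}
\def\lw{\lambda_{\mathrm{worst}}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Directed Graph Sampling Bound\\ via Two Gershgorin Discs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
E-optimal sampling on a directed graph with random-walk Laplacian $\L_{rw}$ asks for $K$ nodes, marked by a diagonal $0/1$ matrix $\A$, that maximize the smallest eigenvalue of $\C=\A+\mu\L_{rw}^\top\L_{rw}$.
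Li, Zhao and Cheung proved that $\lambda_{\min}(\C)\ge t^2/\gamma_{\max}^2$. Here $t\ge0$ is the smallest Gershgorin disc left-end of a similarity transform of $\delta\A+\rho\L_{rw}$, the weights $\delta,\rho$ are prescribed, and $\gamma_{\max}\ge1$ is an eigenvector condition number.
We prove their theorem in a few lines.
One disc shows $t\le\delta$, another shows $t\le\rho$, and the quadratic equation relating the weights gives $3\delta\rho\le\lambda_{\min}(\C)$.
The result is also stronger: $\gamma_{\max}$ disappears, a factor of at least $3$ is gained, and diagonalizability is not needed.
An example shows that our final constant is optimal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In \textit{graph signal processing} (GSP), data are attached to the nodes of a network \cite{ortega}.
When only a few nodes can be observed, \textit{graph sampling} decides which ones to use \cite{tanaka}.
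One family of methods models the signal as bandlimited \cite{chen,anis}, while another only asks it to be smooth.
In the second family, \textit{Gershgorin disc alignment sampling} (GDAS) of Bai et al.\ \cite{bai} handles undirected graphs by optimizing disc left-ends in place of an eigenvalue.

Li, Zhao and Cheung \cite{li} carried this approach to directed graphs.
Their method, \texttt{GDA-Direct}, rests on one theorem \cite[Prop.~1]{li}, which bounds the smallest eigenvalue of a symmetric matrix $\C$ from below using the discs of an asymmetric matrix $\M=\delta\A+\rho\L_{rw}$.
Their proof, the only one we know of, passes through $\M^\top\M$.
It diagonalizes $\M$ and applies a theorem of Ruhe \cite{ruhe} to compare eigenvalues with singular values.
It then bounds the cross term $\L_{rw}^\top\A+\A\L_{rw}$ row by row, and estimates a quadratic form to obtain $\M^\top\M\preceq\C$.

In this paper, we replace all of these steps by a comparison with the scalar $\delta\rho$.
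Specifically, if the smallest disc left-end $t$ is non-negative, then
\[
t^2\le\delta\rho\le\tfrac13\lambda_{\min}(\C).
\]
For the diagonal transforms used in \cite{bai,li}, the proof needs only the definition of a disc and the Rayleigh quotient.
A few more lines, using the Perron--Frobenius theorem, cover every invertible transform.

The estimates behind the first inequality are of a classical kind.
Inspecting the row of an extreme coordinate is the usual device in proofs of the Gershgorin and Collatz--Wielandt bounds \cite{horn}.
Diagonally scaled discs were studied through Perron--Frobenius theory by Varga \cite{varga}.
In pinning control, the smallest eigenvalue of a grounded Laplacian is similarly bounded by the degree of an unpinned node \cite[Thm.~6]{liu}.
\textit{Our contribution is the observation that, for the weights chosen in \cite{li}, such estimates already give the whole theorem.}

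\section{Preliminaries}
\label{sec:prelim}

We work under the hypotheses of \cite{li}.
The directed graph $\cG^d$ has $N$ nodes, positive edge weights, no self-loops and no sinks, and some node $v$ is reachable from all the others.
Let $\W$ and $\D$ be its adjacency and out-degree matrices, and put
\[
\bar{\W}\triangleq\D^{-1}\W,\quad \L_{rw}\triangleq\I-\bar{\W},\quad \Q\triangleq\L_{rw}^\top\L_{rw}.
\]
Thus $\bar{\W}$ is non-negative, with zero diagonal and unit row sums, and $\Q$ is positive semi-definite (PSD).

The null space of $\L_{rw}$ consists of the constant vectors.
Indeed, if $\x=\bar{\W}\x$, then the maximum of $\x$ passes from any node attaining it to all out-neighbors of that node, and hence to $v$.
The same holds for the minimum, so the two are equal.

\section{Problem Formulation}
\label{sec:problem}

We recall the sampling objective of \cite{li}, and then the weights that enter its lower bound.

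\subsection{Reconstruction and Sampling Objective}

Fix a budget $1\le K<N$ and a parameter $\mu>0$.
Let $\H\in\{0,1\}^{K\times N}$ select $K$ distinct nodes, with observed values $\y$.
Minimizing $\|\H\x-\y\|_2^2+\mu\|\L_{rw}\x\|_2^2$ leads to the system $\C\x=\H^\top\y$, where $\C=\A+\mu\Q$ and $\A=\H^\top\H$.

Write $\cA$ for the set of $N\times N$ diagonal $0/1$ matrices of trace $K$.
The sampling problem is to maximize $\lambda_{\min}(\A+\mu\Q)$ over $\A\in\cA$.
We will also need the value of the worst choice,
\begin{equation}
\lw\triangleq\min_{\A\in\cA}\lambda_{\min}(\A+\mu\Q).
\label{eqn:worst}
\end{equation}

\subsection{The Weights of GDA-Direct}

Let $\bar W_{[j],i}$ denote the $j$-th largest entry in column $i$ of $\bar{\W}$, and set
\begin{equation}
b\triangleq3+\max_i\sum_{j=1}^{K-1}\bar W_{[j],i}\ \ge3.
\label{eqn:b}
\end{equation}
Fix $0<\epsilon<1$. The parameters of \cite{li} are $c=b/m$, $\delta$ and $\rho$, given as follows.
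For $\mu\le1$,
\begin{equation}
\begin{gathered}
m=\min_{\A\in\cA}\lambda_{\min}(\epsilon\A+\Q),\\
\delta=\sqrt{1-\epsilon\mu},\quad
\rho=\frac{-\delta c+\sqrt{\delta^2c^2+4\mu}}{2}.
\end{gathered}
\label{eqn:small}
\end{equation}
For $\mu>1$,
\begin{equation}
\begin{gathered}
m=\min_{\A\in\cA}\lambda_{\min}(\A+\epsilon\Q),\\
\rho=\sqrt{\mu-\epsilon},\quad
\delta=\frac{-\rho c+\sqrt{\rho^2c^2+4}}{2}.
\end{gathered}
\label{eqn:large}
\end{equation}
By Sec.~\ref{sec:prelim} and $K\ge1$, the PSD matrices $\A$ and $\Q$ share no non-zero null vector.
Hence $m>0$, and $c,\delta,\rho$ are well defined and positive.

\section{The Proposed Two-Disc Argument}
\label{sec:framework}

After fixing notation for the discs, we state the theorem of \cite{li} together with its strengthening.

\subsection{Gershgorin Disc Left-Ends}

The smallest disc left-end of a real square matrix $\X$ is
\[
\lambda^-_{\min}(\X)\triangleq\min_i\Big\{X_{i,i}-\sum_{j\ne i}|X_{i,j}|\Big\}.
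\]
\texttt{GDA-Direct} seeks to maximize this quantity for $\X=\S(\delta\A+\rho\L_{rw})\S^{-1}$, over $\A\in\cA$ and positive diagonal $\S$.

The bound in \cite{li} also contains $\gamma_{\max}$, the maximum over $\A\in\cA$ of the condition number of a matrix $\P$ that diagonalizes $\delta\A+\rho\L_{rw}$.
We use only $\gamma_{\max}\ge1$.
This holds for every choice of $\P$, whether the condition number means $\|\P\|_2\|\P^{-1}\|_2$ or, as in the appendix of \cite{li}, its square.

\subsection{Lower Bound of the Sampling Objective}

\begin{proposition}
\label{prop:main}
Let $\mu>0$ and $0<\epsilon<1$, and define $b,\delta,\rho$ by \eqref{eqn:b}--\eqref{eqn:large}.
Let $\A\in\cA$, and let $\S$ be a real invertible matrix such that
\[
t\triangleq\lambda^-_{\min}\big(\S(\delta\A+\rho\L_{rw})\S^{-1}\big)\ge0.
\]
Then
\begin{equation}
b\,t^2\le\lw.
\label{eqn:strong}
\end{equation}
In particular, whenever $\gamma_{\max}$ is defined,
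\begin{equation}
\frac{t^2}{\gamma_{\max}^2}\le\lambda_{\min}(\A+\mu\L_{rw}^\top\L_{rw}).
\label{eqn:original}
\end{equation}
\end{proposition}

Appendix~\ref{sec:proof} contains the proof.
Inequality \eqref{eqn:original} is \cite[Prop.~1]{li}, with the same parameters and over their full range.

Inequality \eqref{eqn:strong} also explains why a short proof exists.
However well $\A$ and $\S$ are chosen, the left side of \eqref{eqn:original} is at most one third of the objective value of the \textit{worst} sampling set.
The bound alone therefore cannot certify that one set is better than another.
This does not conflict with the experiments in \cite{li}, since maximizing $t$ may still select good nodes.
As in \cite{li}, the proposition concerns the exact value of $m$, rather than the approximation used in their algorithm.

\section{An Extremal Example}
\label{sec:example}

We show that $b$ in \eqref{eqn:strong} cannot be replaced by $\theta b$ for any constant $\theta>1$.
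The proof of Proposition~\ref{prop:main} does not use this section.

\vspace{0.05in}
\noindent\textbf{Graph and Weights}.
Take $N\ge3$ and the unit-weight edges $(1,2)$ and $(i,1)$ for $2\le i\le N$.
Let $K=2$ and $\mu=1$, so that $b=4$.
The Rayleigh quotient at $\1$ gives $m\le2\epsilon/N$, and so $c\ge2N/\epsilon$.
The function $(1-\epsilon)(1+c)$ is continuous for $0<\epsilon\le1$, tends to infinity as $\epsilon\to0$, and vanishes at $\epsilon=1$.
Choose $\epsilon$ where it equals $1$. Then \eqref{eqn:small} gives
\[
\delta^2=\rho^2=\frac{1}{1+c}=\frac{\epsilon m}{b},\qquad
\epsilon=\frac{c}{1+c}\ge\frac{2N}{2N+1}.
\]

\noindent\textbf{Sharpness}.
Sample nodes $1$ and $2$, and take $\S=\mathrm{diag}(1,1,s,\ldots,s)$ with $0<s<1$.
The left-ends are $\rho$ and $(1-s)\rho$, so $t=(1-s)\rho$.
Since $\epsilon\A'+\Q\succeq\epsilon(\A'+\Q)$ for all $\A'\in\cA$, we have $m\ge\epsilon\lw$. Thus
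\[
b\,t^2=(1-s)^2\epsilon m\ge(1-s)^2\epsilon^2\lw,
\]
and $(1-s)^2\epsilon^2\to1$ as $s\to0$ and $N\to\infty$.

\vspace{0.05in}
\noindent\textbf{Diagonalizability}.
Here $\delta\A+\rho\L_{rw}$ is block triangular, with eigenvalue $3\rho$ once and eigenvalue $\rho$ repeated $N-1$ times.
Every eigenvector for $\rho$ has $x_1=x_2=0$, so the matrix is not diagonalizable.
Hence \eqref{eqn:strong} also covers matrices for which no $\P$ exists.

\section{Conclusion}

We proved the directed graph sampling bound of Li, Zhao and Cheung by comparing each of its sides with $\delta\rho$.
The argument needs no diagonalization, singular values or cross-term estimate.
It replaces the factor $1/\gamma_{\max}^2$ by $b\ge3$, and shows that the bound holds against all sampling sets of size $K$ at once.

\appendix
\section{Proof of Proposition 1}
\label{sec:proof}

One lemma is needed. The first paragraph of its proof suffices for the diagonal transforms of \cite{li}.

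\begin{lemma}
\label{lem:discs}
Let $\M=\delta\A+\rho\L_{rw}$ with $\delta,\rho>0$ and $\A\in\cA$. For every real invertible $\S$,
\[
\lambda^-_{\min}(\S\M\S^{-1})\le\min\{\delta,\rho\}.
\]
\end{lemma}

\begin{proof}
If $\S=\mathrm{diag}(s_1,\ldots,s_N)$, the $i$-th left-end is
\[
\ell_i=\delta A_{i,i}+\rho-\rho\sum_{j}\bar W_{i,j}\,|s_i/s_j|.
\]
At an unsampled node, which exists since $K<N$, we have $\ell_i\le\rho$.
At a node with the largest $|s_i|$, the sum is at least $1$, so $\ell_i\le\delta$.

For general $\S$, recall that the spectral radius of an entrywise non-negative matrix is one of its eigenvalues, and does not decrease when entries increase \cite[Thm.~8.3.1, Cor.~8.1.19]{horn}.
The two terms of $\B=\delta(\I-\A)+\rho\bar{\W}$ are non-negative, and have $\delta$ and $\rho$, respectively, as an eigenvalue.
So $\B$ has a real eigenvalue $r\ge\max\{\delta,\rho\}$.
Then $\M=(\delta+\rho)\I-\B$, and hence $\S\M\S^{-1}$, has the real eigenvalue $\delta+\rho-r\le\min\{\delta,\rho\}$.
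The claim follows, because by the Gershgorin circle theorem \cite[Thm.~6.1.1]{horn} every real eigenvalue of a real matrix $\X$ is at least $\lambda^-_{\min}(\X)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Since $t\ge0$, Lemma~\ref{lem:discs} gives $t^2\le\delta\rho$. As $b=mc$, it follows that $b\,t^2\le m\,c\delta\rho$.
Choose $\A'\in\cA$ and a unit vector $\u$ with $\u^\top(\A'+\mu\Q)\u=\lw$, and recall that $\A'$ and $\Q$ are PSD.

If $\mu\le1$, then \eqref{eqn:small} gives $\rho^2+c\delta\rho=\mu$, so $c\delta\rho\le\mu$. By the definition of $m$ and $\epsilon\mu<1$,
\[
b\,t^2\le\mu m\le\u^\top(\epsilon\mu\A'+\mu\Q)\u\le\lw.
\]
If $\mu>1$, then \eqref{eqn:large} gives $\delta^2+c\delta\rho=1$, so $c\delta\rho\le1$. By the definition of $m$ and $\epsilon<\mu$,
\[
b\,t^2\le m\le\u^\top(\A'+\epsilon\Q)\u\le\lw.
\]
This proves \eqref{eqn:strong}.
Inequality \eqref{eqn:original} follows from $1/\gamma_{\max}^2\le1\le b$ and $\lw\le\lambda_{\min}(\A+\mu\Q)$.
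\end{proof}

\end{document}
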